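# Beyond 1 − 1/e for Mining Top-K Influential Nodes with Few Seeds per Community

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence maximization asks for $K$ seed nodes whose cascade reaches as much of a network as possible. Wang, Cong, Song and Xie attacked the problem by splitting the network into communities. The ratio they state is at most $1-1/e$, and it decreases as more influence crosses community borders. The ratio $1-1/e-\epsilon$ is now known to be attainable in nearly linear time without using communities.

We show that a given partition can raise the ratio above $1-1/e$ in the Independent Cascade model. Suppose that some optimal set has at most $\kappa$ seeds in each community and loses a fraction $\rho$ of its influence when the edges between communities are deleted. Our randomized algorithm, which is told neither parameter, attains the ratio
$$1-\Big(1-\frac{1-\rho}{\kappa}\Big)^{\kappa}e^{-\rho}-\epsilon$$
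in nearly linear expected time for fixed $\epsilon$. This is never below $1-1/e-\epsilon$. For each fixed $\kappa$ we obtain $1-\rho e^{-\rho}-\epsilon$ in polynomial time. We prove that exceeding $1-\rho e^{-\rho}$ by a constant is NP-hard, even when $\kappa=1$ and the communities have constant size. We also give a counterexample to the earlier guarantee as it was stated.

### Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

### Keywords

Influence Maximization, Communities, Approximation Threshold

## 1. INTRODUCTION

A campaign that can recruit only $K$ members of a social network depends on those members to pass its message on. Kempe et al. [14] formulated the choice of recruits as *influence maximization* and showed that the greedy algorithm attains the ratio $1-1/e-\epsilon$. Seddighin [17] and Zhang [23] recently obtained this ratio in nearly linear time for every $K$. On general directed networks, a better constant is NP-hard to obtain [10, 14].

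Real networks, such as those built from call records, often fall into communities. Wang et al. [22] used this in their Community-based Greedy Algorithm (CGA), which evaluates each seed only inside its own community. Their main theorem states the ratio $1-e^{-1/(1+\gamma)}$. Here $\gamma=\Delta d\,\theta$ is their bound on the influence a node loses through this restriction, relative to the influence it keeps. Under this guarantee, a partition saves time and costs precision.

In this paper we use the partition to gain precision. Greedy selection and independent rounding both stop at $1-1/e$ because their seeds may cover the same nodes repeatedly. A partition identifies seeds that are likely to overlap. We make the choices within a community mutually exclusive, and we keep the influence between communities in the objective. We call the result the Community-based Relax-and-Round algorithm (CRR).

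Our contributions are as follows. Fix an optimal seed set. Let $\kappa$ be its largest number of seeds in one community, and let $\rho$ be the fraction of its influence lost when the edges between communities are deleted.

First, for every network, partition and budget, CRR attains the ratio
$$1-\Big(1-\frac{1-\rho}{\kappa}\Big)^{\kappa}e^{-\rho}-\epsilon \tag{1}$$
with high probability, in nearly linear expected time for fixed $\epsilon$ (Theorem 1 and Corollary 1). Apart from the $\epsilon$ term, (1) always exceeds $1-1/e$. The margin is a constant when $\kappa$ is bounded and $\rho$ is bounded away from 1.

Second, we determine the approximation threshold for every fixed $\kappa$. The ratio $1-\rho e^{-\rho}-\epsilon$ is attainable in polynomial time (Corollary 2), and $1-\rho e^{-\rho}+\epsilon$ is NP-hard to attain (Theorem 2). Some restriction such as a bound on $\kappa$ is necessary, since a partition with a single community has $\rho=0$.

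Third, we show that the theorem of [22] does not hold as stated (Proposition 1). Their node-by-node inequality nevertheless yields a ratio above $1-1/e$ for CRR, up to $\epsilon$ (Corollary 1).

**Table 1: Ratios without the $\epsilon$ term, for $\rho=\gamma/(1+\gamma)$**

| $\rho$ | Stated in [22] | [17, 23] | (1), $\kappa=3$ | (1), $\kappa=2$ | Threshold $1-\rho e^{-\rho}$ |
|---|---|---|---|---|---|
| 0.10 | 0.593 | 0.632 | 0.690 | 0.726 | 0.910 |
| 0.25 | 0.528 | 0.632 | 0.671 | 0.696 | 0.805 |
| 0.50 | 0.393 | 0.632 | 0.649 | 0.659 | 0.697 |

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents and analyzes CRR. Section 5 proves the negative results, and Section 6 concludes.

## 2. RELATED WORK

Borgs et al. [8] reduced influence maximization to maximum coverage over sampled reverse reachable sets. Tang et al. [21] choose the sample size by doubling. Guo et al. [13] stop a reverse search when it meets a seed that has already been chosen. Zhang [23] draws such seeds at random, weighted by search cost, and thereby removes the factor $K$ from the running time. Seddighin [17] obtained a nearly linear bound first, by a different method. Our sampling step uses Zhang's device and his bound on the search cost, which we reprove. All of these algorithms guarantee $1-1/e-\epsilon$.

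Several works after [22] use communities. Angell and Schoenebeck [2] give a dynamic programming heuristic over a hierarchical decomposition. Balkanski et al. [5] prove guarantees for learning from samples in stochastic block models. Optimizing exactly inside each community and then dividing the budget by dynamic programming gives $1-\rho$. For $0<\rho<1$, the ratio $1-\rho e^{-\rho}$ is larger than both $1-\rho$ and $1-1/e$.

Other kinds of structure are known to permit ratios above $1-1/e$. Examples are undirected networks [15], bounded element frequency [1], budgets that are a constant fraction of the ground set [11], and geometric set systems [7]. The results closest in spirit to ours are those of Sviridenko et al. [20] and Soma and Yoshida [18]. They split the objective into a monotone submodular part and a linear or $M^\natural$-concave part, and obtain $1-c/e-\epsilon$ for a curvature parameter $c$. The influence that depends on edges between communities need not be monotone, so that argument does not transfer. Indeed, Theorem 2 rules out the analogous ratio $1-\rho/e$.

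We use several established tools. These are configuration variables [12], pipage and dependent rounding [1, 19], and multiplicative weights [3]. Relax-and-round algorithms for concave coverage objectives appear in [6, 9]. Our hardness proof follows Feige's partition-system method [10], also used in [6], with parts of unequal size. To our knowledge, the relaxation in Section 4 and the threshold $1-\rho e^{-\rho}$ are new.

## 3. PRELIMINARIES AND PROBLEM STATEMENT

We keep the notation of [22] where possible.

**Table 2: Notation**

| Notation | Description |
|---|---|
| $N$, $E$ | Numbers of nodes and directed edges |
| $C_1,\dots,C_M$ | The communities, a partition of the nodes |
| $s$ | Size of the largest community |
| $R(A)$, $R_m(A)$ | Influence degree of $A$ in the network and in $C_m$ |
| $I^*$, $\mu$ | An optimal set of $K$ nodes, and $\mu=R(I^*)$ |
| $\kappa$, $\rho$, $\rho_t$ | Load and leakage of $I^*$ |

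**Independent Cascade Model.** Each edge $(u,v)$ has a diffusion speed $\lambda_{uv}\in[0,1]$. These values are arbitrary, so the weighted model of [22] is included. Each edge is *live* independently with probability $\lambda_{uv}$. A seed set activates the nodes it can reach along live edges [14].

**DEFINITION 1 (Influence Degree).** *$R(A)$ is the expected number of nodes activated by $A$, divided by $N$. For $A\subseteq C_m$, $R_m(A)$ is the expected number activated in the subgraph induced by $C_m$, also divided by $N$.*

Fix any optimal set $I^*$ with $|I^*|=K$. Seeds activate themselves, so $\mu\ge K/N$.

**DEFINITION 2 (Load and Leakage).** *The load is $\kappa=\max_m|I^*\cap C_m|$. For an integer $t\ge1$, the $t$-leakage is*
$$\rho_t=1-\frac1\mu\sum_{m=1}^M\max\{R_m(A): A\subseteq I^*\cap C_m,\ |A|\le t\}.$$
*The leakage is $\rho=\rho_K$.*

We have $0\le\rho_t<1$, and $\rho_t=\rho$ for $t\ge\kappa$.

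**Reverse Reachable Sets.** Choose a uniformly random root and, independently, the live edges. The reverse reachable (RR) set $T$ consists of the nodes that can reach the root. Let $m(T)$ be the index of the root's community. For any set $A$, and any sets $O_m\subseteq C_m$,
$$\Pr[T\cap A\neq\emptyset]=R(A),\qquad \Pr[T\cap O_{m(T)}\ne\emptyset]\ge\sum_m R_m(O_m). \tag{2}$$
The identity is from [8]. The inequality holds because a live path inside a community is also a live path in the network.

**Problem Statement.** Given the network in adjacency lists, a partition, and $1\le K\le N$, find a set $I$ of at most $K$ nodes that maximizes $R(I)$. The partition may come from any detection method. Arithmetic operations and random draws have unit cost.

## 4. MINING TOP-K INFLUENTIAL NODES

We describe CRR, analyze its steps, and then derive its precision. The ratio is expressed through the functions
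$$\psi_\ell(y)=\Big(1-\frac{1-y}{\ell}\Big)^{\ell}e^{-y},\qquad y\in[0,1],\quad \ell=1,2,\dots$$
In particular, $\psi_1(y)=ye^{-y}$.

### 4.1 CRR: Community-Based Relax-and-Round Algorithm

The algorithm takes an accuracy $\epsilon\in(0,1)$, a failure probability $\delta\in(0,1/2)$ and a block size $b\ge1$. The nearly linear bound for arbitrary communities uses $b=1$. Put
$$\xi=\epsilon/10,\qquad L=\lceil1/\xi\rceil,\qquad k_0=\lfloor\xi K\rfloor,\qquad K'=K-2k_0,$$
$$\Upsilon=\Big\lceil 3\xi^{-2}\ln\frac{20(2N)^{K+1}}{\delta}\Big\rceil,\qquad D=\frac{20\Upsilon}{\xi K}.$$
Then $2k_0+1\le K$ and $D=O(\xi^{-3}\log(2N/\delta))$.

#### 4.1.1 Sampling

Give each node $v$ the weight $\omega(v)=1+\mathrm{indeg}(v)$. Sampling proceeds in independent stages $i=0,1,\dots$, each with three steps.

1. Draw $k_0$ nodes independently with probability proportional to $\omega$. Call the resulting set $Z$.
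2. Generate $n_i=2^i\Upsilon$ RR sets by reverse breadth-first search. Abandon a search when it is about to expand a node of $Z$.
3. Starting from $Z$, add $K-k_0$ nodes greedily so as to meet as many RR sets as possible. Stop sampling if the resulting set meets at least $2\Upsilon$ of them.

Let $\mathrm{cov}(S)$ count the complete RR sets of a stage that meet $S$. The algorithm can evaluate $\mathrm{cov}(S)$ whenever $S\supseteq Z$.

In the last stage, let $B$ consist of $Z$ and the first $k_0$ greedy nodes. Let $\mathcal F$ be the multiset of RR sets that miss $B$. All sets in $\mathcal F$ were generated completely.

#### 4.1.2 Relaxation

An *item* $j$ is a node set $A_j$ with cost $c_j=|A_j|$. There are two kinds.

- Every node gives a *free item*, which is a singleton.
- Every nonempty subset of $C_m$ with at most $b$ nodes gives a *local item* of $C_m$. These form the index set $\mathcal J_m$.

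The number $J$ of items satisfies $2\le J\le N+\sum_m|C_m|^b\le 2s^{b-1}N$. Define
$$\mathcal P_\ell=\Big\{x\in\mathbb R_{\ge0}^J:\ \sum_jc_jx_j\le K',\ \ \sum_{j\in\mathcal J_m}x_j\le\ell\ \text{ for all } m\Big\}.$$

For $T\in\mathcal F$, let $q_T(x)$ be the sum of $x_j$ over the items of $\mathcal J_{m(T)}$ that meet $T$. Let $y_T(x)$ be the sum over all other items that meet $T$. For $\tau\in[0,1]$, put
$$\alpha=\psi_\ell'(\tau),\qquad \beta=1-\psi_\ell(\tau)-(1-\tau)\alpha.$$
We maximize over $\mathcal P_\ell$ the function
$$\Phi(x)=\sum_{T\in\mathcal F}\Big[\alpha\min\{1,q_T(x)\}+\beta\min\{1,q_T(x)+y_T(x)\}\Big].$$
The second term is the usual coverage relaxation. The first is a bonus for covering a root from its own community.

#### 4.1.3 Rounding

Given $x\in\mathcal P_\ell$, we proceed as follows.

1. For each community with $X_m=\sum_{j\in\mathcal J_m}x_j>0$, create $\ell$ *slots* of weight $X_m/\ell$. Each slot independently receives item $j\in\mathcal J_m$ with probability $x_j/X_m$. Each free item $j$ gets its own slot, of weight $\min\{1,x_j\}$. Write $p_\sigma$ for the weight of slot $\sigma$ and $c_\sigma$ for the cost of its item.
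2. While two slots $\sigma,\sigma'$ have fractional weights, replace these weights by $p_\sigma+t/c_\sigma$ and $p_{\sigma'}-t/c_{\sigma'}$. Here $t$ is one of the two extreme values that keep both weights in $[0,1]$, chosen at random so that its mean is zero. If one fractional weight remains at the end, round it to 1 with probability equal to its value, and to 0 otherwise.
3. Let $S_0$ be the union of the items in the slots of weight 1. If $|S_0|\le K'$, output $S=S_0$. Otherwise output a uniformly random $K'$-subset $S$ of $S_0$.

**Algorithm 1** CRR

```
Input:  network, partition, K, ε, δ, b
Output: a set I of at most K nodes
1: sample as in Section 4.1.1, obtaining B and F
2: if some node lies in more than D sets of F then return B
3: for ℓ = 1,...,L and τ = 0, 1/L, ..., 1 do
4:     compute x in P_ℓ that nearly maximizes Φ (Lemma 3)
5:     repeat ⌈(2/ξ) ln(2/δ)⌉ times:
6:         round x to a set S and record B ∪ S
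7: return the recorded set I with the largest cov(I)
```

The output has at most $2k_0+K'=K$ nodes.

### 4.2 Analysis of the Steps

**LEMMA 1.** *Sampling takes expected time $O((N+E)\xi^{-3}\log(2N/\delta))$. Fix sets $O_m\subseteq I^*\cap C_m$, and let $\mathrm{home}$ count the sampled sets $T$ that meet $O_{m(T)}$. Let $n$ be the size of the last sample, and put $\Lambda=n\mu$. With probability at least $1-\delta/2$, all of the following hold.*

*(a) $\Upsilon\le\Lambda<16\Upsilon$.*

*(b) $|\mathrm{cov}(S)-nR(S)|\le\xi\Lambda$ for all $S$ with $|S|\le K$, and $\mathrm{home}\ge n\sum_mR_m(O_m)-\xi\Lambda$.*

*(c) No node lies in more than $D$ sets of $\mathcal F$.*

**PROOF.** Let $i^*$ be the least $i$ with $2^i\mu\ge8$. Since $1/N\le\mu\le1$, we have $i^*+1\le5N$ and $n_{i^*}\mu<16\Upsilon$. Put $\Lambda_i=\max\{n_i\mu,\Upsilon\}$, and regard all stages as drawn in advance.

In stage $i$, the count $\mathrm{home}$ and the counts $\mathrm{cov}(S)$ with $|S|\le K$ are binomial with means at most $n_i\mu$. There are at most $2(2N)^K$ of these counts. By the Chernoff bound, each differs from its mean by more than $\xi\Lambda_i$ with probability at most $2e^{-\xi^2\Upsilon/3}$. By the choice of $\Upsilon$, with probability at least $1-\delta/2$ no such deviation occurs in stages $0,\dots,i^*$. Assume this event.

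Each greedy step closes at least a $1/K$ fraction of the gap to $\mathrm{cov}(I^*)$, and there are at least $0.9K$ steps. Hence the greedy set meets at least $\mathrm{cov}(I^*)/2$ sets. In stage $i^*$ this is at least $0.9\cdot8\Upsilon/2>2\Upsilon$, so sampling stops by then. It cannot stop in a stage with $n_i\mu<\Upsilon$, because all counts there are below $2\Upsilon$. This proves (a), and (b) follows from (2).

Suppose $v$ lies in $d$ sets of $\mathcal F$. Then each of the first $k_0$ greedy steps gained at least $d$. Since $|B\cup\{v\}|\le K$,
$$(k_0+1)d\le\mathrm{cov}(B\cup\{v\})\le(1+\xi)\Lambda\le20\Upsilon.$$
As $k_0+1>\xi K$, this proves (c).

We bound the cost of one search as in [23], without conditioning on the event above. Let $v_1,\dots,v_r$ be the order of the complete search, which is independent of $Z$. Put $u_h=\sum_{g\le h}\omega(v_g)/(N+E)$. Node $v_h$ is expanded with probability $(1-u_h)^{k_0}$. The expected weight expanded is therefore at most
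$$(N+E)\int_0^{u_r}(1-u)^{k_0}\,du=\frac{N+E}{k_0+1}\Big(1-(1-u_r)^{k_0+1}\Big).$$
The last factor is the probability that $k_0+1\le K$ weighted draws meet the RR set. By (2), its average over RR sets is at most $\mu$. Also $\mu(N+E)/(k_0+1)\ge1$, which absorbs the constant overhead of a search.

With bucket queues, the greedy steps take time linear in $N$ plus the total size of the stored sets. So stage $i$ has expected cost $O(N+n_i\mu(N+E)/(\xi K))$.

A stage $i\ge i^*$ fails to stop only if $\mathrm{cov}(I^*)<4\Upsilon\le n_i\mu/2$. By Chebyshev's inequality, this has probability at most $4/(n_i\mu)\le1/4$. Hence stage $i^*+h$ is reached with probability at most $4^{-h}$, while the cost bound only doubles with each stage. Summing over the stages gives $O(N\log 2N+(N+E)\Upsilon/(\xi K))$. □

The next lemma explains the choice of $\alpha$ and $\beta$. The left side of (4) will be a lower bound on the probability that an RR set is covered. It is not jointly concave in $q$ and $y$, but the right side is.

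**LEMMA 2.** *The function $\psi_\ell$ is nondecreasing and concave on $[0,1]$. We have $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. For $y\in[0,1]$,*
$$1-\psi_\ell(y)-(y-\tau)^2\ \le\ \beta+\alpha(1-y)\ \le\ 1-\psi_\ell(y). \tag{3}$$
*For $0\le q\le\ell$ and $y\ge0$,*
$$1-(1-q/\ell)^\ell e^{-y}\ \ge\ \alpha\min\{1,q\}+\beta\min\{1,q+y\}. \tag{4}$$

**PROOF.** Write $a=1-(1-y)/\ell\in[0,1]$. Then
$$\psi_\ell'(y)=e^{-y}(a^{\ell-1}-a^\ell)\ge0.$$
For $\ell=1$ we have $\psi_1''(y)=(y-2)e^{-y}$. For $\ell\ge2$ we have
$$\psi_\ell''(y)=e^{-y}a^{\ell-2}\big((1-a)^2-1/\ell\big),$$
where $0\le 1-a\le1/\ell$. In both cases $-2\le\psi_\ell''\le0$.

The function $y\mapsto\beta+\alpha(1-y)$ is the tangent to $1-\psi_\ell$ at $\tau$, so Taylor's theorem gives (3). Taking $y=0$ in (3) gives $\alpha+\beta\le1-\psi_\ell(0)\le1$. Since $\psi_\ell(y)+\psi_\ell'(y)=e^{-y}a^{\ell-1}\le1$, we also have $\beta\ge0$.

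For (4), replace $q$ by $\min\{q,1\}$, and then replace $y$ by $\min\{y,1-q\}$. This leaves the right side unchanged and does not increase the left side. So assume $q\le1$ and $0\le y\le1-q$. For fixed $q$, the left side is concave in $y$ and the right side is affine. It suffices to check the two endpoints.

At $y=1-q$, the left side is $1-\psi_\ell(1-q)$, which is at least $\beta+\alpha q$ by (3). At $y=0$, concavity in $q$ gives
$$1-(1-q/\ell)^\ell\ge q\,(1-\psi_\ell(0))\ge q(\alpha+\beta).\qquad\square$$

It follows that $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$.

To maximize $\Phi$ we use the standard guarantee for multiplicative weights [3]. Let a concave function on the probability simplex in $\mathbb R^J$ have supergradients with entries in $[-G,G]$. After $r\ge4\ln J$ iterations, the value of the average iterate is within $2G\sqrt{(\ln J)/r}$ of the maximum. Each iteration needs one supergradient and $O(J)$ further operations.

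**LEMMA 3.** *Suppose no node lies in more than $D$ sets of $\mathcal F$. In time $O(b^3JD\,\xi^{-4}\log J)$ we can find $x\in\mathcal P_\ell$ with $\Phi(x)\ge\max_{\mathcal P_\ell}\Phi-\xi\Upsilon$.*

**PROOF.** Each item meets at most $bD$ sets of $\mathcal F$, and $\alpha+\beta\le1$. Hence all slopes of $\Phi$ in coordinate directions lie in $[0,bD]$. Define the concave function
$$\Psi(x)=\Phi(x)-bD\sum_m\Big(\sum_{j\in\mathcal J_m}x_j-\ell\Big)^+ .$$
Substitute $x_j=K'z_j/c_j$, with $z$ in the probability simplex. As a function of $z$, $\Psi$ has supergradients with entries bounded in absolute value by $G=KbD=20b\Upsilon/\xi$. From the item–set incidence lists, one is computed in time $O(bJD)$.

Some maximizer of $\Phi$ on $\mathcal P_\ell$ has cost exactly $K'$, since a free coordinate can always be increased. It corresponds to a point of the simplex and pays no penalty. Thus $r=\lceil1600\,b^2\xi^{-4}\ln J\rceil$ iterations give a point $\bar x$ with $\Psi(\bar x)\ge\max_{\mathcal P_\ell}\Phi-\xi\Upsilon$.

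In each community whose local coordinates sum to more than $\ell$, scale them down so that they sum to $\ell$. This decreases $\Phi$ by at most the penalty. The resulting $x\in\mathcal P_\ell$ therefore has $\Phi(x)\ge\Psi(\bar x)$. □

**LEMMA 4.** *Suppose $b=1$ or $K\ge b/\xi^2$. Let $c^*=\max_{|A|\le K}\mathrm{cov}(A)$. Rounding any $x\in\mathcal P_\ell$ gives a set $S$ with*
$$\mathbb E[\mathrm{cov}(B\cup S)]\ge\mathrm{cov}(B)+\Phi(x)-\xi c^*.$$

**PROOF.** Let $f(A)$ count the sets of $\mathcal F$ that meet $A$. Then $\mathrm{cov}(B\cup A)=\mathrm{cov}(B)+f(A)$.

Condition on the items drawn in rounding step 1. For any set $Q$ of slots, the product $\prod_{\sigma\in Q}(1-p_\sigma)$ is concave in $t$ along each move of step 2. This is because it is either affine or a nonnegative multiple of the product of an increasing and a decreasing affine factor. Its expectation therefore never increases, and rounding the last weight preserves it. Hence no slot of $Q$ is selected with probability at most the initial value of the product.

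Apply this to the slots whose items meet $T$, and average over the independent draws of step 1. We obtain
$$\Pr[S_0\cap T=\emptyset]\le\prod_m\Big(1-\frac1\ell\sum_{j\in\mathcal J_m,\ A_j\cap T\ne\emptyset}x_j\Big)^{\ell}\prod_{j\text{ free},\ A_j\cap T\neq\emptyset}(1-x_j)^+ .$$
Keep the factor with $m=m(T)$, and apply $1-u\le e^{-u}$ to all the others. The bound becomes $(1-q_T/\ell)^\ell e^{-y_T}$. By (4), $\mathbb E f(S_0)\ge\Phi(x)$.

It remains to bound the loss in step 3. Let $Y=\sum_\sigma p_\sigma c_\sigma$ after step 1, so that $\mathbb EY\le K'$. The pairwise moves preserve this sum, and rounding the last weight adds less than $b$. Thus $|S_0|<Y+b$.

If $b=1$, then $Y$ is deterministic and at most $K'$. So $|S_0|\le K'$ and nothing is lost.

Otherwise, the slots are independent and $p_\sigma^2c_\sigma^2\le b\,p_\sigma c_\sigma$, so $\mathrm{Var}\,Y\le bK'$. Consequently
$$\mathbb E(|S_0|-K')^+\le\mathbb E(Y-\mathbb EY)^++b\le\tfrac12\sqrt{bK'}+b\le\xi K'.$$
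The last step uses $b/K'\le1.25\,\xi^2$ and $\xi\le0.1$.

When $|S_0|>K'$, a random $K'$-subset keeps each covered set with probability at least $K'/|S_0|$. Therefore
$$f(S_0)-\mathbb E[f(S)\mid S_0]\le\frac{|S_0|-K'}{K'}\,\mathbb E[f(S)\mid S_0]\le\frac{|S_0|-K'}{K'}\,c^*.$$
Taking expectations completes the proof. □

*Complexity Analysis:* Lemma 1 bounds the cost of line 1, and line 2 is linear in the size of the stored sample. The loop runs over $O(\xi^{-2})$ pairs $(\ell,\tau)$. Each pair needs one call to Lemma 3 and $O(\xi^{-1}\log(2/\delta))$ roundings. One rounding, including the evaluation of $\mathrm{cov}$, costs $O(bJD)$. Since $\log J=O(b\log2N)$, the total expected time is
$$O\Big(E\,\epsilon^{-3}\log\frac{2N}{\delta}+b^4s^{b-1}N\,\epsilon^{-9}\log^2\frac{2N}{\delta}\Big). \tag{5}$$
For $b=1$, this bound depends on neither $K$ nor the community sizes.

### 4.3 Precision Analysis of CRR

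**THEOREM 1.** *Suppose $b=1$ or $K\ge100b/\epsilon^2$. For every network and partition, CRR runs in expected time (5). With probability at least $1-\delta$, it returns a set $I$ of at most $K$ nodes with*
$$R(I)\ \ge\ \Big(\max_{1\le\ell\le K}\big[1-\psi_\ell(\rho_{\ell b})\big]-\epsilon\Big)R(I^*).$$

**PROOF.** We first restrict the range of $\ell$. For $u\in[0,1]$,
$$e^{u}(1-u/\ell)^\ell\ge(1-u^2/\ell^2)^\ell\ge1-1/\ell.$$
Hence $\psi_\ell\ge e^{-1}-\xi$ on $[0,1]$ when $\ell>L$. On the other hand, $\psi_1\le e^{-1}$. So some $\ell\le L$ comes within $\xi$ of the maximum in the statement. Fix this $\ell$, and put $y=\rho_{\ell b}$.

Choose a grid point $\tau$ with $|\tau-y|\le\xi$, and put $\Gamma=\beta+\alpha(1-y)$. By (3),
$$1-\psi_\ell(y)-\xi\le\Gamma\le1.$$

Let the sets $O_m\subseteq I^*\cap C_m$ attain the maxima in the definition of $\rho_{\ell b}$. Then $|O_m|\le\ell b$ and $\sum_mR_m(O_m)=(1-y)\mu$. Assume the conclusions of Lemma 1 for these sets. By (c), the algorithm passes line 2.

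Split each $O_m$ into at most $\ell$ disjoint local items, and represent the remaining nodes of $I^*$ by free items. The indicator vector $x^*$ of these items has cost $K$, and $(K'/K)x^*\in\mathcal P_\ell$.

Every sampled set outside $\mathcal F$ contributes $1\ge\alpha+\beta$ to $\mathrm{cov}(B)$. A set $T\in\mathcal F$ has $q_T(x^*)\ge1$ if it meets $O_{m(T)}$, and $q_T(x^*)+y_T(x^*)\ge1$ if it meets $I^*$. Therefore, by Lemma 1(b),
$$\mathrm{cov}(B)+\Phi(x^*)\ge\alpha\cdot\mathrm{home}+\beta\cdot\mathrm{cov}(I^*)\ge(\Gamma-\xi)\Lambda.$$

By concavity, $\Phi((K'/K)x^*)\ge(1-2\xi)\Phi(x^*)$. Lemma 3 and the bound $\Upsilon\le\Lambda$ then show that the point $x$ computed for $(\ell,\tau)$ satisfies
$$\mathrm{cov}(B)+\Phi(x)\ge(\Gamma-4\xi)\Lambda.$$

Let $X=\mathrm{cov}(B\cup S)\in[0,c^*]$ be the value of one rounding of $x$. Markov's inequality applied to $c^*-X$ gives
$$\Pr[X<\mathbb EX-\xi c^*]\le\frac1{1+\xi}\le e^{-\xi/2}.$$
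So with probability at least $1-\delta/2$, some repetition has $X\ge\mathbb EX-\xi c^*$. By Lemma 4 and the bound $c^*\le1.1\Lambda$,
$$\mathrm{cov}(I)\ge(\Gamma-4\xi)\Lambda-2\xi c^*\ge(\Gamma-7\xi)\Lambda.$$

Lemma 1(b) now gives $R(I)\ge(\Gamma-8\xi)\mu$. The choices of $\ell$ and $\tau$ each lost at most $\xi$, so the total loss is at most $10\xi=\epsilon$. □

We now express the result through the parameter $\gamma$ of [22]. The hypothesis in part (b) is the conclusion of their Lemma 1.

**COROLLARY 1.** *With $b=1$, CRR attains the ratio (1) with probability at least $1-\delta$. In particular:*

*(a) If $R(I^*)\le(1+\gamma)\sum_mR_m(I^*\cap C_m)$, then the ratio is at least*
$$1-\Big(1-\frac1{\kappa(1+\gamma)}\Big)^{\kappa}e^{-\gamma/(1+\gamma)}-\epsilon. \tag{6}$$

*(b) If $R(\{v\})\le(1+\gamma)R_m(\{v\})$ for all $m$ and all $v\in C_m$, then (6) holds with $\gamma$ replaced by $\kappa\gamma$.*

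**PROOF.** Take $\ell=\kappa$ in Theorem 1 to obtain (1). In (a) we have $\rho\le\gamma/(1+\gamma)$, and $\psi_\kappa$ is nondecreasing.

For (b), fix the live edges. Consider a node that $I^*$ reaches, but not by a path inside one community. Some $v\in I^*$ reaches this node, and does not reach it inside the community of $v$. Taking expectations,
$$R(I^*)-\sum_mR_m(I^*\cap C_m)\le\sum_m\sum_{v\in I^*\cap C_m}\big(R(\{v\})-R_m(\{v\})\big)\le\kappa\gamma\sum_mR_m(I^*\cap C_m).$$
Now apply (a). □

**COROLLARY 2.** *For fixed $t$ and $\epsilon$, there is an algorithm with polynomial expected running time that, for every $K$, attains the ratio $1-\rho_te^{-\rho_t}-\epsilon$ with probability at least $1-\delta$. If $\kappa\le t$, this ratio is $1-\rho e^{-\rho}-\epsilon$.*

**PROOF.** If $K\ge100t/\epsilon^2$, apply Theorem 1 with $b=t$ and $\ell=1$. Otherwise there are only polynomially many seed sets. Estimate each influence degree to within $\epsilon/(2N)\le\epsilon\mu/2$ by simulation, and return the best set. This gives the ratio $1-\epsilon$. □

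*Remarks:* Since $\ln(1-u)\le-u-u^2/2$, the ratio (1) is at least
$$1-\exp\Big(-1-\frac{(1-\rho)^2}{2\kappa}\Big)-\epsilon.$$
This quantifies the gain over $1-1/e$.

The calculation in [22] arrives at $1-\big(1-\frac1{K(1+\gamma)}\big)^K$ before passing to the limit. Bound (6) replaces $K$ by $\kappa\le K$ and multiplies the loss by $e^{-\gamma/(1+\gamma)}$.

If $s$ is a constant and $K\ge100s/\epsilon^2$, taking $b=s$ gives $1-\rho e^{-\rho}-\epsilon$ in nearly linear time.

Greedy selection on the whole network does not have our guarantee. In its standard tight example, the optimum consists of the centers of $K$ disjoint stars, and greedy prefers decoy nodes that cut across the stars. Make each star and each decoy a community. Then $\kappa=1$ and $\rho=0$, while the greedy ratio tends to $1-1/e$.

## 5. LIMITS OF COMMUNITY-BASED ALGORITHMS

We show that the ratio in Corollary 2 is optimal, and then return to CGA.

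### 5.1 Hardness of Approximation

We use Label Cover in its regular, bounded-degree form [4, 10, 16]. For every $\eta>0$ there are constants $d_U,d_W$ and finite alphabets $\Sigma,\Pi$ for which the following problem is NP-hard. The input is a bipartite graph on $U\cup W$, with all degrees equal to $d_U$ on $U$ and to $d_W$ on $W$, and a map $\pi_{uw}:\Sigma\to\Pi$ for each edge. Labelings $g:U\to\Sigma$ and $g':W\to\Pi$ satisfy the edge $uw$ if $\pi_{uw}(g(u))=g'(w)$. The task is to distinguish two cases.

- YES: some pair of labelings satisfies every edge.
- NO: every pair satisfies at most an $\eta$ fraction of the edges.

**THEOREM 2.** *Fix a rational $\rho_0\in(0,1)$ and $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a constant $s_0$ such that no randomized polynomial-time algorithm attains the ratio $1-\rho_0e^{-\rho_0}+\epsilon$, with probability at least $2/3$, on all instances with the following properties.*

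*(i) $s\le s_0$, and all diffusion speeds are 1.*

*(ii) $R_m(\{v\})\ge(1-\rho_0)R(\{v\})$ for all $m$ and all $v\in C_m$.*

*(iii) Some optimal set has $\kappa=1$ and $\rho\le\rho_0$.*

*For deterministic algorithms, the assumption $\mathrm P\ne\mathrm{NP}$ suffices.*

**PROOF.** Choose an integer $h\ge1$ with $\rho_0(1-\rho_0/h)^h\ge\rho_0e^{-\rho_0}-\epsilon/5$. Put
$$t=\lceil5(h+1)/\epsilon\rceil,\qquad \eta=\frac{\epsilon}{5(h+1)^2t^2}.$$
Take a finite set $\Omega$ with $|\Omega|\ge5/\epsilon$, partitioned into $\Omega_0,\dots,\Omega_h$. The part $\Omega_0$ has density $1-\rho_0$, and each other part has density $\rho_0/h$.

*Construction.* From a Label Cover instance we build a network with two kinds of nodes.

- A *label node* is a pair $(u,a)\in U\times\Sigma$.
- A *target* is a tuple $(w,u_0,\dots,u_h,\phi)$. Here $w\in W$, the $u_i$ are neighbors of $w$ that need not be distinct, and $\phi$ is any function from $\Pi$ to $\Omega$.

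There is an edge of speed 1 from $(u,a)$ to this target if, for some $i$, we have $u_i=u$ and $\phi(\pi_{uw}(a))\in\Omega_i$. The community $C_u$ consists of the label nodes $(u,\cdot)$ and the targets with $u_0=u$. Set $K=|U|$.

For each $u$ and each $i$, exactly $P=d_Ud_W^h|\Omega|^{|\Pi|}$ targets have $u_i=u$. This number is a constant, so the construction takes polynomial time and (i) holds with $s_0=P+|\Sigma|$.

The densities of the parts sum to 1, so a label node has at most $P$ out-neighbors. At least $(1-\rho_0)P$ of them lie in its own community. Targets have no outgoing edges. This proves (ii).

*YES case.* Let $g,g'$ satisfy all edges, and seed the nodes $(u,g(u))$. For any target, $\phi(g'(w))$ lies in some $\Omega_i$, so $(u_i,g(u_i))$ activates that target. The seeds therefore activate $K(1+P)$ nodes. This is optimal, since no single node activates more than $1+P$. Each community contains one seed, which activates at least $(1-\rho_0)(1+P)$ nodes in that community. Hence (iii) holds.

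*NO case.* Let $|S|\le K$, and put $S_u=\{a:(u,a)\in S\}$. Choose a target uniformly at random. By regularity each $u_i$ is uniform on $U$, so $\mathbb E|S_{u_i}|\le1$. Put $Q_i=\pi_{u_iw}(S_{u_i})$.

We first show that the sets $Q_i$ are usually pairwise disjoint. By Markov's inequality, some $|S_{u_i}|$ exceeds $t$ with probability at most $(h+1)/t\le\epsilon/5$.

Fix $i\ne j$. Let $p$ be the probability that $Q_i\cap Q_j\neq\emptyset$ and $|S_{u_i}|,|S_{u_j}|\le t$. Label each $u$ by a random element of $S_u$. Independently, for each $w$ choose a random neighbor $u'$ and a random $a'\in S_{u'}$, and label $w$ by $\pi_{u'w}(a')$. Use arbitrary labels where a list is empty. In expectation these labelings satisfy at least a $p/t^2$ fraction of the edges, so $p\le t^2\eta$.

Summing over the pairs $i\neq j$, the sets $Q_i$ fail to be pairwise disjoint with probability at most $2\epsilon/5$.

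Now fix $w,u_0,\dots,u_h$ for which they are pairwise disjoint. The values of $\phi$ are independent and uniform. Hence the target has no in-neighbor in $S$ with probability
$$\rho_0^{|Q_0|}\prod_{i=1}^h(1-\rho_0/h)^{|Q_i|}\ \ge\ X:=\rho_0^{|S_{u_0}|}\prod_{i=1}^h(1-\rho_0/h)^{|S_{u_i}|}.$$
The variable $X$ is defined for all choices of $w,u_0,\dots,u_h$ and lies in $(0,1]$. By Jensen's inequality,
$$\mathbb EX\ge\exp(\mathbb E\ln X)\ge\rho_0(1-\rho_0/h)^h.$$

So at least a $\rho_0e^{-\rho_0}-3\epsilon/5$ fraction of the targets have no in-neighbor in $S$. Counting the seeds themselves and using $P\ge5/\epsilon$, the set $S$ activates at most
$$K+KP\big(1-\rho_0e^{-\rho_0}+3\epsilon/5\big)\le KP\big(1-\rho_0e^{-\rho_0}+4\epsilon/5\big)$$
nodes.

In the YES case, an algorithm with the stated ratio returns a set that activates more nodes than this. Influence in this network can be evaluated exactly, so the algorithm would distinguish the two cases. □

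Corollary 2 and Theorem 2 show that, for every fixed $t\ge1$, the instances with $\kappa\le t$ and $\rho\le\rho_0$ have approximation threshold exactly $1-\rho_0e^{-\rho_0}$. By property (ii), both parts of Corollary 1 are also tight when $\kappa=1$.

### 5.2 The Guarantee Stated for CGA

CGA repeatedly adds the node with the largest marginal gain inside its own community. The analysis in [22] has two parameters. The threshold $\theta$ bounds the ratio between the outside influence of a neighbor in another community and the inside influence of a community member. The number $\Delta d$ bounds how many more nodes a single node affects in the whole network than in its community.

Their proof applies a bound on the influence of single nodes to marginal gains. That step is not valid, because seeds may overlap inside a community while remaining disjoint outside it.

**PROPOSITION 1.** *For each integer $t\ge3$ there is an instance with $\Delta d\,\theta=1/t$, satisfying $R(\{v\})\le(1+1/t)R_m(\{v\})$ for all $v\in C_m$, on which CGA has ratio at most $5/t$.*

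**PROOF.** Let $K=t^2$, and let all diffusion speeds be 1. The main community contains a complete directed graph on $t^2$ *core* nodes, together with $t^2$ *hubs*. Each hub points to every core node and to $t$ private sinks. Each sink is a community of its own. There are also $t^2$ disjoint complete directed triangles, each of which is a community.

Every node of the main community activates at least $t^2$ nodes inside it, while a sink activates one node. So we may take $\theta=1/t^2$ and $\Delta d=t$. Only hubs have influence outside their community, and the stated inequality holds for them.

The detection procedure of [22] produces this partition if ties go to the smallest label and sinks keep their labels. Label propagation reaches it in two rounds, and no combination entropy exceeds $\theta$.

CGA first selects a hub. After that, the marginal gain is at most one node in the main community and at each sink, and three nodes in an unused triangle. So all remaining seeds go to triangles. The result activates $t^2+1+t+3(t^2-1)\le5t^2$ nodes, whereas the $K$ hubs activate more than $t^3$. □

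The ratio stated in [22] exceeds $1/2$ on these instances, so it fails for $t\ge10$.

## 6. CONCLUSIONS AND FUTURE WORK

A community partition allows ratios above $1-1/e$ when an optimal set has few seeds per community and keeps a constant share of its influence inside communities. CRR obtains this gain in nearly linear time for fixed $\epsilon$, and it retains $1-1/e-\epsilon$ on all other inputs. For every fixed load, $1-\rho e^{-\rho}$ is the exact polynomial-time threshold.

Our results are theoretical. We have not implemented CRR, and its dependence on $\epsilon$ is worse than that of [23]. For load at least 2 and large communities, we do not know whether the threshold can be reached in nearly linear time. It would also be useful to find partitions for which the load and the leakage are provably small.
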